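# Tight bounds on pure dynamic programming for filtering the lot-sizing constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LotSizing global constraint of German, Cambazard, Gayon and Penz filters its production variables by computing, for every period $t$ and quantity $x$, the least cost of a plan that produces $x$ at $t$. With $T$ periods and inventories of at most $U$, this takes $O(TU^2)$ operations. We determine how far this can be reduced by pure dynamic programming, that is, with the operations min and $+$ only. When domains are intervals, we show that $O(TU\min\{T,\sqrt U\}\log^2U)$ operations suffice. For every $\varepsilon>0$, every large $U$ and every $T\ge U^\varepsilon$, we construct an instance with interval domains on which $TU^{1-\varepsilon}\min\{T,\sqrt U\}$ operations are necessary. The same lower bound holds for the size of any clausal decomposition that performs the filtering by unit propagation. If production domains may have arbitrary holes and $T\ge U$, both lower bounds rise to $TU^{2-\varepsilon}$. The lower bounds use no complexity hypothesis, but they concern these two models only.

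## 1. Introduction

A global constraint is propagated at many nodes of a search tree, so the cost of its filtering matters. German, Cambazard, Gayon and Penz [4] introduced such a constraint for capacitated single-item lot-sizing and based its filtering on dynamic programming (DP). The quadratic dependence of the DP on the inventory capacity limits the size of the instances it can handle. On large instances they fall back on a weaker filtering, based on a time decomposition. In this paper we ask how much of this cost is unavoidable.

**The filtering problem.** Let $M_t(x)$ be the least cost of a plan that produces $x$ units in period $t$. The rule of [4, Section 5.3] evaluates these numbers and discards $x$ when $M_t(x)$ exceeds the upper bound $\overline C$ on the total cost. The evaluation is a *pure* DP: it takes minima and sums in an order that does not depend on the costs. The table summarizes our bounds for pure DP, for fixed $\varepsilon>0$ and large $U$.

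| Domains | Upper bound | Lower bound |
|---|---|---|
| Intervals | $O(TU\min\{T,\sqrt U\}\log^2U)$ (Theorem 1) | $TU^{1-\varepsilon}\min\{T,\sqrt U\}$ if $T\ge U^\varepsilon$ (Theorem 2) |
| Arbitrary production domains | $O(TU^2)$ [4] | $TU^{2-\varepsilon}$ if $T\ge U$ (Theorem 3) |

For interval domains and $T\ge\sqrt U$, the right exponent of $U$ is thus $3/2$. For $T<U^\varepsilon$, the upper bound is already within a factor $O(U^\varepsilon\log^2U)$ of the number of values requested. The lower bounds also apply to decompositions of the constraint into clauses.

**Literature review.** Filtering from forward and backward DP tables was used for knapsack constraints by Trick [13]. Shaw and Wagelmans [12] showed that one step of the lot-sizing recursion takes linear time. With interval domains, the optimum and the filtering of inventories therefore cost $O(TU)$. The remaining bottleneck is the filtering of production, which takes one $(\min,+)$-convolution per period.

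Alman and Vassilevska Williams [1] refuted the hypothesis that this convolution needs quadratic time. Zhou [14] reports an exponent $1.834$ due to Liu, and an exponent $3/2$ due to Xu for unit-cost unbounded registers. The yes/no test $M_t(x)\le\overline C$ can also be cast as less-than matching. Amir and Farach [2] solve that problem with fast Fourier transforms in time $U^{3/2}$, up to logarithms. These methods are not pure, and our lower bounds do not apply to them. Theorem 1 reaches the exponent $3/2$ with min and $+$ alone, returns the costs themselves, and does better on short horizons.

Lower bounds for pure DP are surveyed by Jukna [7]; see [8] for a recent example. Bessiere et al. [3] related clausal decompositions to monotone circuits, with a polynomial loss that would be too large here. We adapt instead the argument of Nechiporuk [10], Mehlhorn [9] and Pippenger [11] for Boolean sums. Grinchuk and Sergeev [6] combined that argument with random circulant matrices to get a nearly quadratic monotone bound for the convolution of arbitrary vectors.

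Theorem 3 carries their idea over to lot-sizing. Theorem 2 needs a different construction. With interval domains a period is described by a few numbers, so writing down one arbitrary vector takes about $U$ periods, and convolving it proves nothing beyond $TU$. We have to create a new hard convolution every $O(\log U)$ periods.

Section 2 fixes the models and Section 3 gives the algorithm. Section 4 studies the set families behind the lower bounds. Section 5 embeds them in instances with interval domains, and Section 6 treats domains with holes.

## 2. Preliminaries

### 2.1 Notations

All intervals are sets of integers, and $U\ge2$. Period $t$ has a demand $d_t$, a unit production cost $p_t$, a setup cost $s_t$ and a unit holding cost $h_t$. A *plan* consists of productions $X_t\in D(X_t)$, inventories $I_t\in D(I_t)\subseteq[0,U]$ and setups $Y_t\in\{0,1\}$ such that
$$I_{t-1}+X_t=d_t+I_t,\qquad X_t>0\Rightarrow Y_t=1,\qquad I_0=I_T=0.$$
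Its cost is $\sum_t(p_tX_t+s_tY_t+h_tI_t)$. Each $D(I_t)$ is an interval, and each $D(X_t)$ is a union of at most $q$ intervals. "Interval domains" means $q=1$. We consider only the bound $\overline C$; the bounds of [4] on the three partial costs are taken not to bind.

### 2.2 Two models of filtering

**Definition 1.** Fix all data except the setup costs. A *pure DP* is a circuit of binary min and $+$ gates, whose inputs are $s_1,\dots,s_T$ and arbitrary constants in $\mathbb R\cup\{+\infty\}$. It outputs every $M_t(x)$ for all nonnegative integer setup costs.

**Definition 2.** Fix an instance and a bound $\overline C$. A *decomposition* is a CNF formula with literals for "$Y_t=0$" and "$X_t\ne x$", and any auxiliary variables, that has the following property. Suppose that fixing some setups to 0 leaves a plan of cost at most $\overline C$. Then unit propagation from these literals meets no conflict, and it derives $X_t\neq x$ exactly when no such plan has $X_t=x$. The *size* of the formula is its number of literal occurrences.

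### 2.3 Dynamic programming

Substituting $I_t=\sum_{u\le t}(X_u-d_u)$ moves the holding costs into the unit production costs, up to an additive constant that we omit. Let $\varphi_t(z)$ be the cost of producing $d_t+z$ in period $t$, for $|z|\le U$, with value $+\infty$ outside $D(X_t)$. Where it is finite, $\varphi_t$ consists of at most $q+1$ affine pieces. This remains true when $Y_t$ is fixed.

Write $(f*g)(y)=\min_{i+j=y}(f(i)+g(j))$. Convolving a vector $F$ of length $O(U)$ with $\varphi_t$ takes $O(qU)$ operations. Indeed, a piece $z\mapsto\sigma+\pi z$ on $[z_1,z_2]$ contributes
$$\sigma+\pi y+\min_{y-z_2\le i\le y-z_1}(F(i)-\pi i).$$
These window minima follow from prefix and suffix minima on segments as long as the window [5].

Let $f_t(i)$ be the least cost of the first $t$ periods with $I_t=i$. Let $g_u(j)$ be the least cost of the last $u$ periods with $I_{T-u}=U-j$. Then:

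- $f_t$ is $f_{t-1}*\varphi_t$ restricted to the interval $D(I_t)$;
- $g_u$ is $g_{u-1}*\varphi_{T-u+1}$ restricted to the interval $U-D(I_{T-u})$.

Both vectors are $+\infty$ outside these intervals. The two recursions have the same form and cost $O(qTU)$ in total. Finally,
$$M_t(d_t+z)=\varphi_t(z)+(f_{t-1}*g_{T-t})(U-z).\tag{1}$$

## 3. A faster filtering algorithm

We update the convolution in (1) from one period to the next. Convolving with $\varphi_t$ commutes with it, but restricting to an interval does not. The restriction can still be applied if the inventory is known roughly, except near the ends of the interval.

### 3.1 Tables

The *depth* of a point in the interval of $f_t$ or $g_u$ is its distance to the nearer end of that interval.

**Definition 3.** A *table* for $(f,g)$ with block length $b$ and radius $\lambda\ge b$ is an array $P(k,y)$, with $0\le k\le U/b$ and $0\le y\le 2U$, such that
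$$P(k,y)\ \ge\ \min\{f(i)+g(j): i+j=y,\ |j-kb|\le\lambda\}.$$
It *covers* a pair $(i,j)$ if $P(\lfloor j/b\rfloor,i+j)\le f(i)+g(j)$. It is *complete* if it covers all pairs.

A complete table satisfies $\min_kP(k,y)=(f*g)(y)$. Any pair can be covered directly with two operations. Rows equal to $+\infty$ need not be stored. We use two transformations, which apply equally with the roles of $f$ and $g$ exchanged.

**Advance.** Given a table for $(f_{t-1},g)$, convolve each row with $\varphi_t$. Keep entry $(k,y)$ if the window $[y-kb-\lambda,\,y-kb+\lambda]$ lies in $D(I_t)$, and otherwise set it to $+\infty$. This costs $O(qU)$ per row.

A kept entry is at least $f_{t-1}(i-z)+\varphi_t(z)+g(j)$ for some $z$ and some $i+j=y$ with $|j-kb|\le\lambda$. This $i$ lies in the window, so the entry is at least $f_t(i)+g(j)$. The result is therefore a table for $(f_t,g)$ with the same radius.

Suppose that the old table covered all pairs with second coordinate $j$. Then the new one covers $(i,j)$ whenever $i$ has depth at least $2\lambda$. To see this, note that the window of entry $(\lfloor j/b\rfloor,i+j)$ contains $i$ and so lies in $D(I_t)$, and that $f_t(i)=f_{t-1}(i-z)+\varphi_t(z)$ for some $z$.

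**Swap.** Given a table $P$ for $(f,g)$ and $b'\in\{b,2b\}$, let $P'(k',y)$ be the minimum of $P(k,y)$ over the at most three $k$ such that
$$[kb,(k+1)b)\ \text{ meets }\ y-[k'b',(k'+1)b').$$
For such $k$, the conditions $i+j=y$ and $|j-kb|\le\lambda$ imply $|i-k'b'|\le\lambda+b+b'$. So $P'$ is a table for $(g,f)$ with block length $b'$ and radius $\lambda+b+b'$. It covers $(j,i)$ whenever $P$ covers $(i,j)$, and it costs $O(U)$ per row.

### 3.2 Complexity

**Theorem 1.** *If the inventory domains are intervals and each production domain is a union of at most $q$ intervals, a pure DP computes all $M_t(x)$ with $O(qTU\min\{T,\sqrt U\}\log^2U)$ operations.*

*Proof.* Suppose first that $T\ge\sqrt U$, and take $b=\lceil\sqrt U\rceil$. After advancing a complete table, we cover directly the $O(\lambda U)$ pairs whose first coordinate has depth less than $2\lambda$. This restores completeness, at a total cost of $O(qU^{3/2}+\lambda U)$ per advance.

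Cut the horizon into $\lceil T/U\rceil$ ranges of at most $U$ periods. For each range $[t_1,t_2]$, build directly a complete table of radius $b$ for $(f_{t_1-1},g_{T-t_2})$. These tables cost $O(U^2+TU)=O(TU^{3/2})$ in all. Each range is then processed recursively:

- if $t_1=t_2$, read off (1);
- otherwise split the range at its midpoint $t$;
- advance $f$ up to $f_t$ to get the table of $[t+1,t_2]$;
- starting again from the table of $[t_1,t_2]$, swap, advance $g$ up to $g_{T-t}$ and swap back to get the table of $[t_1,t]$.

All swaps use $b'=b$. There are $O(\log U)$ levels, and each adds at most $4b$ to the radius, so $\lambda=O(\sqrt U\log U)$. Each level makes at most $T$ advances and $O(T)$ swaps. The total is $O(qTU^{3/2}\log^2U)$.

Suppose now that $T<\sqrt U$. For $b=1,2,4,\dots$ we maintain, for *all* $0\le t,u\le T$, a table for $(f_t,g_u)$ with block length $b$ and radius $3b$. It covers every $(i,j)$ in which $j$ has depth less than $12b$, so only $O(1)$ rows are needed. The roles of $f$ and $g$ alternate from one round to the next. For $b=1$ the tables are built directly in $O(T^2U)$.

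To pass from $b$ to $b'=2b$, swap every table. The radius becomes $6b=3b'$. Keep only the $O(1)$ rows whose block contains some $i$ of depth less than $12b'$, and call the result $S_{t,u}$. It covers $(j,i)$ when $j$ has depth less than $12b$ and $i$ has depth less than $12b'$. For each $t$, set
$$P_{t,0}=S_{t,0},\qquad P_{t,u}=\min\{S_{t,u},\ \mathrm{advance}(P_{t,u-1})\}.$$
By induction on $u$, the table $P_{t,u}$ covers every $(j,i)$ in which $i$ has depth less than $12b'$. For $u=0$, the only $j$ of finite cost has depth 0. For $u>0$, the advance handles every $j$ of depth at least $2\cdot3b'=12b$, and $S_{t,u}$ handles the others.

A round costs $O(qT^2U)$. After $O(\log U)$ rounds $12b>U$, and all tables are complete. ∎

Inventory values removed by the constraint itself belong to no plan of cost at most $\overline C$. The holes they leave can be ignored without changing the filtering.

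## 4. Thin set families

**Definition 4.** A family $(R_e)_{e\in E}$ of subsets of $Q$ is *$k$-thin* if every set of $k$ points lies in $R_e$ for at most $k$ indices $e$. Its *weight* is $\sum_e|R_e|$.

### 4.1 Thin families make filtering expensive

**Definition 5.** An instance with bound $\overline C$ *represents* a family $(R_e)$ of subsets of a set $Q$ of periods if some plan of cost at most $\overline C$ has no setup in $Q$, and each $e$ has a pair $(t_e,x_e)$ such that:

- every plan with $X_{t_e}=x_e$ costs at least $\overline C$;
- for each $Z\subseteq Q$, some such plan has cost $\overline C$ and no setup in $Z$ if and only if $R_e\not\subseteq Z$.

**Lemma 1.** *Suppose that an instance represents a $k$-thin family, with $k\ge2$. Then every decomposition has size at least $(\sum_e|R_e|-k|E|)/k^2$, and every pure DP has at least a quarter of this number of gates.*

*Proof.* Consider a decomposition. Let $\mathrm{cl}(Z)$ be the set of literals obtained by unit propagation from the assumptions $Y_r=0$, $r\in Z$. There is never a conflict. The literal $o_e=(X_{t_e}\ne x_e)$ lies in $\mathrm{cl}(Z)$ exactly when $R_e\subseteq Z$. We use only these two facts.

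For $v\in\mathrm{cl}(Q)$, let $N(v)=\{r: v\notin\mathrm{cl}(Q\setminus\{r\})\}$. The following properties are immediate:

- $N(o_e)=R_e$, and $|N(v)|\le1$ if $v$ is an assumption;
- $v\in\mathrm{cl}(Z)$ implies $N(v)\subseteq Z$;
- if a clause derives $v$ from some premises, each $r\in N(v)$ lies in $N(u)$ for one of these premises $u$.

Call $v$ *large* if $|N(v)|\ge k$. Fix $e$ with $|R_e|\ge k$, and fix a derivation of $o_e$ from the assumptions in $R_e$. For each $r\in R_e$, walk backwards from $o_e$ through premises whose set $N$ contains $r$. The walk starts at a large literal and ends at an assumption. So it passes, in some clause, from a large literal $v$ to a premise $u$ that is not large. Mark the occurrence of $\neg u$ in that clause. As $|N(u)|<k$, the index $e$ marks at least $|R_e|/k$ distinct occurrences.

A clause can only ever derive one literal $v$, namely its only literal in $\mathrm{cl}(Q)$. If $e$ marks an occurrence in the clause, then $v$ is large and $N(v)\subseteq R_e$. By thinness, each occurrence is marked by at most $k$ indices. This gives the first bound.

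Now consider a pure DP. Remove the gates that are identically $+\infty$, and discard the empty sets $R_e$. Increase $s_r$ by 1 for $r\in Z$, and say that a gate *rises* if its value increases. No value decreases. A sum rises exactly when one of its operands does. A minimum rises exactly when all operands that attained it do. The output $M_{t_e}(x_e)$ rises exactly when $R_e\subseteq Z$.

These rules form a definite Horn formula with at most four literal occurrences per gate. It satisfies the two facts used above, so the same count applies. ∎

### 4.2 A thin family built from affine maps

We need a thin family of large weight that a short instance can generate. We build it from maps that are affine in the bits of their argument, because such a map can be evaluated in logarithmically many periods.

Fix an integer $a\ge2$ and $0<\delta\le1/2$. Let $n=2^m$ be large and $Q=[0,n)$. Let $n_1\le n$ be a power of two, and let $n_2=\dots=n_a=n$. Put
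$$\ell_j=\lceil n_jn^\delta\rceil,\qquad L_j=2(m+1)\ell_j,\qquad \Lambda_j=L_1\cdots L_j,\qquad\Lambda_0=1.$$
A *map of level $j$* sends $b=\sum_{i\ge1}b_i2^{i-1}\in[0,n_j)$ to $v(b)=v^0+\sum_iv^ib_i$, with coefficients in $[0,\ell_j)$. Its values lie in $[0,L_j/2)$.

Take maps $v_{j,c}$ of level $j$, for $1\le j\le a$ and $c\in Q$, and maps $w_\tau$ of level $a$, for $\tau\in Q$. Define $B^0_0=[0,n_1)$ and
$$B^j_{y\Lambda_{j-1}+J}=\{c\in Q:\ y\in v_{j,c}(B^{j-1}_J)\}\qquad(0\le y<L_j,\ 0\le J<\Lambda_{j-1}).$$
Finally, for $\tau,c\in Q$, $|y|<L_a/2$ and $0\le J<\Lambda_{a-1}$, define
$$H_{c,J}=v_{a,c}(B^{a-1}_J),\qquad R_{\tau,c,y,J}=\{r\in Q:\ y+w_\tau(r)\in H_{c,J}\}.$$
There are at most $n^2\Lambda_a$ sets $R$.

**Lemma 2.** *For all large $n$, the maps can be chosen so that the sets $R$ form an $O(1)$-thin family of weight $\Omega(n_1n^{a+2})$. The constants depend only on $a$ and $\delta$.*

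*Proof.* Choose all coefficients independently and uniformly. Put
$$\kappa=2a+2,\qquad\rho=\lceil(\kappa+4)/\delta\rceil,\qquad\sigma=2^\rho,\qquad\pi=n^{-\delta\rho}\le n^{-\kappa-4}.$$
For large $n$ we have $L_j\le n^2$, so there are at most $n^\kappa$ sets $R$.

Identify integers with their bit vectors. An affine space of dimension $d$ contains at most $2^d$ such vectors, so any $\sigma$ points include $\rho$ affinely independent ones. A map of level $j$ takes prescribed values at $\rho$ given affinely independent points with probability at most $\ell_j^{-\rho}$. To see this, condition on all coefficients outside a nonsingular $\rho\times\rho$ minor. Hence it takes $\rho$ prescribed values at *some* affinely independent points with probability at most $(n_j/\ell_j)^\rho\le\pi$.

Each of the following five properties holds with probability $1-o(1)$.

**(a)** *No map takes the same value at $\sigma$ points.* The failure probability is at most $(a+1)n^3\pi$.

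**(b)** *There is no level $j$ and set $Z$ of $\sigma$ integers such that the image of $v_{j,c}$ contains a translate of $Z$ for $\sigma$ different $c$.* A fixed set of $\sigma$ integers lies in a given image with probability at most $2^\sigma\pi$. We may assume $\min Z=0$. The union bound over $j$, $Z$, the indices $c$ and the translations is $an^{5\sigma}(2^\sigma\pi)^\sigma$.

**(c)** *For $j\ge2$, no equation $v_{j,c}(b)=y$, with $b$ and $y$ fixed, holds for $\rho$ different $c$.* The failure probability is at most $an^3(n/\ell_a)^\rho\le an^3\pi$.

**(d)** *No $\rho$ affinely independent points lie in $\rho$ sets $R$ with distinct $\tau$.* Condition on the maps $v$. Since $|H_{c,J}|\le n$, fixed points lie in a fixed set $R$ with probability at most $\pi$. These events are independent for distinct $\tau$. The union bound is $n^{\rho+\kappa\rho}\pi^\rho$.

**(e)** *There are no $c$, integers $z_1,\dots,z_\rho\in[0,L_a/2)$ and pairs $(y_i,J_i)$, $1\le i\le\rho$, such that the $\rho^2$ sums $y_i+z_{i'}$ are distinct and $y_i+z_{i'}\in H_{c,J_i}$ for all $i,i'$.* Condition on all maps except those of level $a-1$, and assume that the maps of level $a$ satisfy (a). The event $b\in B^{a-1}_J$ then depends only on $v_{a-1,b}$, and has probability at most $n_{a-1}/\ell_{a-1}\le n^{-\delta}$. The $\rho^2$ sums have disjoint preimages under $v_{a,c}$, each of size less than $\sigma$. The memberships are therefore independent, each with probability at most $\sigma n^{-\delta}$. The union bound is $n^{1+2\rho+\kappa\rho}\sigma^{\rho^2}\pi^\rho$.

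Fix maps with all five properties. We use the following observation twice: in a $k$-thin family, at most $k2^{|F|}$ members contain $k$ points of a given set $F$.

*Each family $B^j$ is $O(1)$-thin.* For $j=1$ this follows from (b). Let $j\ge2$, suppose that $B^{j-1}$ is $k$-thin with $k\ge\sigma$, and let $P\subseteq Q$ have $\rho k$ points. By (b), the members of $B^j$ that contain $P$ involve fewer than $\sigma$ values of $y$. Fix $y$, and let $F=\bigcup_{c\in P}v_{j,c}^{-1}(y)$. By (a), $|F|\le\sigma|P|$. For each member containing $P$, the set $B^{j-1}_J$ meets all these preimages, so by (c) it contains $k$ points of $F$. The observation leaves $O(1)$ values of $J$.

*The family $R$ is $O(1)$-thin.* Suppose that $B^{a-1}$ is $k$-thin with $k\ge\sigma$, and let $P$ have $\sigma k$ points. We bound the indices of the sets containing $P$ one coordinate at a time.

1. By (d), there are fewer than $\rho$ values of $\tau$. Fix one. By (a), $Z=w_\tau(P)$ has at least $k$ elements.
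2. By (b), there are fewer than $\sigma$ values of $c$. Fix one.
3. There are fewer than $\rho^3$ values of $y$. Otherwise, take distinct $z_1,\dots,z_\rho\in Z$ and choose $\rho$ values of $y$ greedily so that all sums $y+z_i$ are distinct. Each choice excludes at most $\rho^2$ values, so this succeeds and contradicts (e). Fix $y$.
4. The set $B^{a-1}_J$ meets the disjoint preimages $v_{a,c}^{-1}(y+z)$, $z\in Z$, whose union has bounded size. The observation leaves $O(1)$ values of $J$.

*Weight.* By (a),
$$\sum_y|B^j_{y\Lambda_{j-1}+J}|=\sum_c|v_{j,c}(B^{j-1}_J)|\ge \frac n\sigma|B^{j-1}_J|.$$
By induction, $\sum_{c,J}|H_{c,J}|\ge n_1(n/\sigma)^a$. Since $\sum_y|R_{\tau,c,y,J}|=n|H_{c,J}|$ for each $\tau$, the weight is at least $n^2n_1(n/\sigma)^a$. ∎

## 5. A lower bound with interval domains

### 5.1 Programming the inventory

We view the inventory as a register $z\in[0,V)$ that starts and ends at 0. A *program* is a sequence of instructions of three kinds, where $K\subseteq[0,V)$ is an interval and $|e|<V$:

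- $\mathrm{kill}(K)$ forbids $z\in K$;
- $\mathrm{may}(K,e)$ either leaves $z$ unchanged or, if $z\in K$, replaces it by $z+e$;
- $\mathrm{jump}$ either leaves $z$ unchanged or increases it by any amount.

A *run* keeps $z$ in $[0,V)$ and uses at most one jump. We write $\mathrm{must}(K,e)$ for $\mathrm{may}(K,e)$ followed by $\mathrm{kill}(K)$.

**Lemma 3.** *A program can be implemented with at most four periods per instruction, interval domains and inventories below $6V$, with the following properties, where $\Delta$ is the total demand.*

- *The plans of cost at most $2\Delta+1$ describe exactly the runs.*
- *Each jump is one period, whose production is the amount added. A plan that uses a jump costs at least $2\Delta+1$.*
- *Each may has a period whose setup, in plans of cost at most $2\Delta+1$, equals 1 exactly when the move is made.*

*Proof.* All holding costs are zero. A jump is a period with no demand, production and inventory domains $[0,V)$, unit cost 2 and setup cost 1.

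Every other period is a *batch period*. It has a production domain $[0,e]$ for some $e>0$, unit cost 0 and setup cost $2e$. We call it $\langle+e\rangle$ if its demand is 0, and $\langle-e\rangle$ if its demand is $e$. Total production equals $\Delta$, so a plan costs
$$2\Delta+\sum_{\text{batch}}2(e_tY_t-X_t)+\sum_{\text{jump}}Y_t.$$
This is at most $2\Delta+1$ exactly when $X_t=e_tY_t$ in all batch periods and at most one jump is set up. In that case, $\langle\pm e\rangle$ changes the inventory by either 0 or $\pm e$.

We implement $\mathrm{kill}([\alpha,\beta])$ on the larger range $[0,3V)$. Use $\langle+3V\rangle$ with inventory domain $[\beta+1,\alpha-1+3V]$, then $\langle-3V\rangle$ with inventory domain $[0,3V)$. An inventory $z<\alpha$ must go up and come back. An inventory $z>\beta$ must stay where it is. An inventory in $[\alpha,\beta]$ has no feasible move.

For $\mathrm{may}([\alpha,\beta],e)$, use in order:

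1. $\langle+2V\rangle$ with inventory domain $[0,2V+\beta]$;
2. $\mathrm{kill}([V,2V+\alpha-1])$;
3. $\langle-(2V-e)\rangle$ with inventory domain $[0,V)$.

The first period can be set up only if $z\in[\alpha,\beta]$, and then the last period forces the result $z+e$. If it is not set up, the last period must leave $z$ unchanged, because $z-2V+e<0$. ∎

### 5.2 The instance

Take the maps of Lemma 2. Put $W=(n+1)\Lambda_a$ and $V=5W$. We use three zones,
$$A=[W,2W),\qquad S=[3W,4W),\qquad G=[4W,5W).$$
The *content* of a register in a zone is its offset from the start of the zone. The program has three parts.

**Part 1: choose $r$.** For each $r\in Q$, execute $\mathrm{may}(\{0\},W+r\Lambda_a)$. We identify $r$ with the period whose setup records this move.

**Part 2: evaluate $w_\tau(r)$ and jump.** For each $\tau\in Q$, execute:

1. $\mathrm{may}\big(W+[0,n\Lambda_a),\ 2W+w_\tau^0\Lambda_{a-1}\big)$;
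2. for $i=m,\dots,1$: $\mathrm{must}\big(3W+[2^{i-1}\Lambda_a,2^i\Lambda_a),\ w_\tau^i\Lambda_{a-1}-2^{i-1}\Lambda_a\big)$;
3. $\mathrm{jump}$, then $\mathrm{kill}(S)$.

After the last $\tau$, execute $\mathrm{kill}([1,4W))$.

**Part 3: test membership.** For $j=a,\dots,1$, execute:

1. for each $c\in Q$, with $v=v_{j,c}$:
   - $\mathrm{must}\big(4W+[c\Lambda_j,(c+1)\Lambda_j),\ -W-(c-1)\Lambda_j-v^0\Lambda_{j-1}\big)$;
   - for $i=1,\dots,\log_2n_j$: $\mathrm{may}\big(S,\ 2^{i-1}\Lambda_j-v^i\Lambda_{j-1}\big)$;
   - $\mathrm{must}(S,-2W)$;
2. $\mathrm{kill}(G)$;
3. for each $b\in[0,n_j)$: $\mathrm{must}\big(W+(b+1)\Lambda_j+[0,\Lambda_{j-1}),\ 3W-(b+1)\Lambda_j+b\Lambda_{j-1}\big)$;
4. $\mathrm{kill}(A)$.

Finally, execute $\mathrm{may}(\{4W+b\},-4W-b)$ for each $b\in[0,n_1)$, and then $\mathrm{kill}([1,V))$.

The program has $O(anm)$ instructions.

**Lemma 4.** *With $\overline C=2\Delta+1$, this instance represents the family $(R_{\tau,c,y,J})$.*

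*Proof.* The run that stays at 0 is feasible and has no setup in $Q$.

Consider Part 3. Suppose that level $j$ starts in $G$ with content $c\Lambda_j+y\Lambda_{j-1}+J$, where $0\le y<L_j$ and $0\le J<\Lambda_{j-1}$. If $c\ge n$, the run is killed in step 2. Otherwise step 1 chooses the bits of an arbitrary $b\in[0,n_j)$. The register stays in $S$ during this choice, and then moves to $A$ with content
$$(b+1)\Lambda_j+(y-v_{j,c}(b))\Lambda_{j-1}+J.$$
Since $|y-v_{j,c}(b)|<L_j$, step 3 applies exactly when $y=v_{j,c}(b)$. It then returns the register to $G$ with content $b\Lambda_{j-1}+J$. Otherwise step 4 kills the run.

By induction on $j$, a content $c\Lambda_j+J'$ with $0\le J'<\Lambda_j$ can be led to 0 exactly when $c\in B^j_{J'}$. So the points of $G$ from which Part 3 can be completed are
$$4W+c\Lambda_a+y'\Lambda_{a-1}+J,\qquad c\in Q,\quad 0\le J<\Lambda_{a-1},\quad y'\in H_{c,J}.\tag{2}$$

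Now consider a run that uses the jump of round $\tau$, adding $x>0$. Before the jump, the register is at 0, in $A$, or in $S$. In the last case it entered $S$ during this round, from $W+r\Lambda_a$. Step 2 of Part 2 has removed the bits of $r$ from the top down, while accumulating $w_\tau(r)\Lambda_{a-1}<\Lambda_a$. The register therefore equals $3W+w_\tau(r)\Lambda_{a-1}$.

After the jump the register must be in $G$. Indeed, the other instructions of Part 2 keep $[1,4W)$ inside itself, and this interval is then killed. They leave $G$ unchanged, so the jump lands on a point of (2).

Associate with $(\tau,c,y,J)$ the jump period of round $\tau$ and the value
$$x=W+c\Lambda_a+y\Lambda_{a-1}+J\in(0,2W).$$
A jump from $A$ or from 0 to $G$ exceeds $2W$, so a jump of this size starts in $S$. Since $|y|<L_a/2$, the value $x$ determines $(c,y,J)$. Comparing with (2), a run that chooses $r$ can make this jump exactly when $y+w_\tau(r)\in H_{c,J}$, that is, when $r\in R_{\tau,c,y,J}$. The only setup of this run in $Q$ is $r$. Lemma 3 gives the conditions on costs. ∎

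### 5.3 The lower bound

**Theorem 2.** *Let $0<\varepsilon\le1/2$, let $U$ be large enough in terms of $\varepsilon$, and let $T\ge U^\varepsilon$. There is an instance with $T$ periods, interval domains and inventories of at most $U$, together with a bound $\overline C$, on which every pure DP has at least*
$$TU^{1-\varepsilon}\min\{T,\sqrt U\}$$
*gates. Every decomposition has at least this size.*

*Proof.* Put $\theta=\min\{T,\sqrt U\}$ and $\delta=\varepsilon/8$. Let $n=2^m$ and $\nu$ be the largest powers of two not exceeding $\theta^{1-2\delta}$ and $U^{1-2\delta}$ respectively. Then $n^2\le\nu$, so we can write $\nu=n_1n^a$ with $a\ge2$ and $n_1<n$ a power of two.

For large $U$ we have $n\ge U^{\varepsilon/4}$. Hence $a\le4/\varepsilon$ and $a\delta\le1/2$, and all constants below depend only on $\varepsilon$.

We have $n\Lambda_a=O(m^a\nu n^{a\delta})$ and $n^{a\delta}\le U^\delta$. The inventories of the instance of Section 5.2 are therefore below
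$$30(n+1)\Lambda_a=O(U^{1-\delta}\log^aU)\le U.$$
The instance has $O(nm)\le T$ periods. Its family has weight $\Omega(n^2\nu)$, and its number of members is at most $n^2\Lambda_a=O(m^an^{3/2}\nu)=o(n^2\nu)$.

Concatenate as many copies of the program as fit in $T$ periods, and pad with idle periods. Let $\overline C$ be twice the total demand plus 1. Each copy starts and ends at 0. A run that jumps in one copy can stay at 0 in all the others. The instance thus represents the disjoint union of $\Omega(T/(nm))$ copies of the family, which is still $O(1)$-thin. Lemma 1 gives the bound
$$\Omega(Tn\nu/m)=\Omega\big(T\theta\,U^{1-3\delta}/\log U\big),$$
which exceeds $T\theta U^{1-\varepsilon}$ for large $U$. ∎

## 6. Disjunctive production constraints

The DP of [4] also handles disjunctive production domains, at no extra cost. Theorem 1 improves on it when the number of intervals is bounded, as in the experiments of [4]. For unrestricted domains and $T\ge U$, its exponent cannot be improved.

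**Theorem 3.** *Let $0<\varepsilon\le1/2$, let $U$ be large enough in terms of $\varepsilon$, and let $T\ge U$. There is an instance with $T$ periods, interval inventory domains in $[0,U]$ and production domains with holes, together with a bound $\overline C$, on which every pure DP has at least $TU^{2-\varepsilon}$ gates. Every decomposition has at least this size.*

*Proof.* Put $\delta=\varepsilon/2$ and $\rho=\lceil4/\delta\rceil$. Form sets $H_1,\dots,H_n\subseteq[0,n)$ by including each element independently with probability $n^{-\delta}$. Let
$$R_{\tau,y}=\{r\in[0,n): y+r\in H_\tau\},\qquad |y|<n.$$
Suppose that $\rho$ points $r_i$ lie in $\rho^3$ of these sets. Then we can greedily choose $\rho$ of the sets so that all pairs $(\tau,y+r_i)$ are distinct. Such a configuration exists with probability at most $n^\rho(2n^2)^\rho n^{-\delta\rho^2}=o(1)$.

The weight is $n\sum_\tau|H_\tau|$. By Chebyshev's inequality it is at least $n^{3-\delta}/2$ with probability $1-o(1)$. Fix a $\rho^3$-thin family of this weight. It has fewer than $2n^2$ members.

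Holes allow an instruction $\mathrm{may}(K,\mathcal E)$, which may add any one element of a set $\mathcal E\subseteq(-V,0)$. To implement it, replace the last period of may by a period with demand $3V$, unit cost 2, setup cost 0, inventory domain $[0,V)$ and production domain $\{0,3V\}\cup(V+\mathcal E)$. An inventory $z<V$ must produce $3V$ and stays at $z$. An inventory $z+2V$ must produce $V+e$ for some $e\in\mathcal E$, and becomes $z+e$. This period costs exactly twice its production, so the cost argument of Lemma 3 is unchanged.

Take $W=n$, $V=5W$ and $G=[4W,5W)$. The program first executes $\mathrm{may}(\{0\},W+r)$ for each $r\in[0,n)$. Then, for each $\tau$, it executes
$$\mathrm{jump},\qquad\mathrm{may}(G,-4W-H_\tau),\qquad\mathrm{kill}([1,W)),\qquad\mathrm{kill}(G).$$
It ends with $\mathrm{kill}([1,V))$.

A run that uses the jump of round $\tau$ can be completed exactly when it lands in $4W+H_\tau$. A jump of size $3W+y<4W$ cannot reach $G$ from 0. It can be made from $W+r$ exactly when $r\in R_{\tau,y}$. The instance therefore represents the family, with $O(n)$ periods and inventories below $30n$.

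Choose $n=\Theta(U)$ small enough for both quantities to be at most $U$, and concatenate $\Omega(T/n)$ copies as before. Lemma 1 gives the bound $\Omega(TU^{2-\delta})$, which exceeds $TU^{2-\varepsilon}$ for large $U$. ∎

## 7. Conclusion

With interval domains and $T\ge U^\varepsilon$, the pure DP complexity of filtering the production variables of LotSizing is $TU\min\{T,\sqrt U\}$, up to a factor $U^\varepsilon$. Filtering is then polynomially more expensive than finding an optimal plan. With arbitrary production holes and $T\ge U$, the exponent 2 of the original rule is optimal for pure DP. Both lower bounds extend to clausal decompositions, for which we do not claim matching upper bounds.

These are worst-case results. The hard instances have strongly varying capacities and inventory bounds, and we have not tested the algorithm numerically. Two questions remain open here: whether the lower bound survives with constant inventory bounds, and how the complexity grows with the number $q$ of production intervals between the two extremes treated above.
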